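# Linear programs on graphs without long odd cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic binary programming with nonnegative edge penalties is solved on bipartite graphs by its standard linear relaxation. We study how far this extends, without new variables, to graphs with no odd cycle longer than $2K+1$. For each fixed $K$, polynomially many additional inequalities make the relaxation exact. In the worst case, as $K$ grows, the degree of this polynomial is $2^{\Theta(K)}$, facets involve $2^{\Theta(K)}$ vertices, and their integer coefficients have size $2^{2^{\Theta(K)}}$. The same bounds hold for the stable set polytope and the bipartite subgraph polytope.

## 1 Introduction

Let $\mathcal G(K)$ be the class of graphs with no odd cycle longer than $2K+1$. For fixed $K$, Hsu, Ikura and Nemhauser [6] solved MAXIMUM-INDEPENDENT-SET on this class in polynomial time, and Grötschel and Nemhauser [5] did the same for MAXIMUM-CUT. Kamiński [7] placed both problems in one framework, quadratic binary programming on graphs (QBPG). He solves QBPG on bipartite graphs by one linear program, and on $\mathcal G(K)$ by recursively branching on odd cycles. Panolan and Rai [10] gave algorithms with running time $2^{O(K)}n^{O(1)}$ for the two original problems.

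In this note we ask whether the linear program itself can be extended to $\mathcal G(K)$ by adding inequalities, and at what cost. Padberg [9] and Barahona, Grötschel and Mahjoub [3] studied such inequalities on general graphs. Lipták and Lovász [8] bounded the degrees in critical facets of the stable set polytope in terms of their defect. We know of no earlier bound on the size of facets in terms of $K$.

We construct $n$-vertex graphs in $\mathcal G(K)$ on which an exact program needs $\Omega_K(n^M)$ inequalities, where $M=\binom K{\lfloor K/2\rfloor}$. A second construction forces coefficients that are doubly exponential in $K$. We then prove that both examples are optimal up to the constant multiplying $K$ in the exponents; this constant remains undetermined. The lower bounds are unconditional. They concern programs in the original variables, and say nothing about running times or extended formulations.

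The upper bounds rest on a theorem about cycles. If deleting any $s$ vertices from a 2-connected $n$-vertex graph leaves at most $B^s$ components, where $B\ge2$, then the graph has a cycle of length $\Omega(\log n/\log B)$. Logarithmic bounds were known for two special cases, with better constants: colour-critical graphs, by Shapira and Thomas [13] following Alon, Krivelevich and Seymour [1], and tough graphs, by Shan [12] and by Segal and Verstraete [11]. As a further consequence, every connected $\alpha$-critical graph on $n\ge3$ vertices has an odd cycle of length $\Omega(\log n)$, and this order is best possible.

## 2 Polytopes

Graphs are finite and simple unless stated otherwise. An instance of QBPG consists of a graph $G=(V,E)$, real vertex weights $a_v$ and penalties $w_{uv}\ge0$. The task is to maximize $\sum a_vx_v-\sum w_{uv}x_ux_v$ over $x\in\{0,1\}^V$. The relaxation used in [7] is

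$$
\max\ a\cdot x-w\cdot y\quad\text{s.t.}\quad y_{uv}\ge x_u+x_v-1\ \ (uv\in E),\qquad x\in[0,1]^V,\ y\in[0,1]^E. \tag{1}
$$

Let $Q(G)$ be the convex hull of the integer points of (1). If $G$ is bipartite, the constraint matrix is totally unimodular, so (1) describes $Q(G)$ [7, Lemma 1].

We use two more polytopes. The *stable set polytope* $\mathrm{STAB}(G)\subseteq\mathbb R^V$ is the face $y=0$ of $Q(G)$. The *bipartite subgraph polytope* $\mathrm{BIP}(G)$ is the convex hull of the incidence vectors $z\in\{0,1\}^E$ of bipartite subgraphs. It models MAXIMUM-CUT with nonnegative weights. Each of the three is full-dimensional in its own space, so a facet has a unique defining inequality up to scaling.

The *support* of a facet is the subgraph consisting of the edges with nonzero coefficient, their ends, and the vertices with nonzero coefficient. The facet *involves* the vertices of its support.

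If a facet $a\cdot x-w\cdot y\le b$ of $Q(G)$ has $w_e<0$, then all its points have $y_e=1$, so it is the facet $y_e\le1$. Every other facet thus has an objective of QBPG as its left side. Consequently, if valid inequalities are added to (1) so that it gives the correct value for all weights, the resulting system must contain every facet of $Q(G)$.

We need a standard fact.

**Lemma 1.** *Let $F$ be a face of a polytope $P$, and let $g\le0$ define a facet of $F$, with $g$ affine. Then some facet of $P$ is defined by an inequality $g'\le0$ such that $g'=\mu g$ on $F$, for some $\mu>0$. Different facets of $F$ give different facets of $P$.*

**Proof.** The given facet $F'$ of $F$ is the intersection of the facets of $P$ that contain it. One of these does not contain $F$, and therefore meets $F$ exactly in $F'$. ∎

To show that a valid inequality $g\le 0$, with $g$ not identically zero on $F$, defines a facet of $F$, we check that every affine function vanishing at its tight points is a multiple of $g$ on $F$.

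## 3 Graphs with many facets

A graph with a vertex cover of size $K+1$ has no cycle longer than $2K+2$, and so belongs to $\mathcal G(K)$. Both of our examples are of this kind.

**Theorem 2.** *Let $K\ge2$, $t\ge1$ and $M=\binom K{\lfloor K/2\rfloor}$. There is a graph $G\in\mathcal G(K)$ on $K+1+Mt$ vertices such that $Q(G)$ has at least $t^M$ facets, each involving at least $M$ vertices.*

**Proof.** Put $k=\lfloor K/2\rfloor$. Take a clique $U$ on $K$ vertices and a further vertex $r$. For each $k$-subset $A$ of $U$, add a class of $t$ vertices adjacent exactly to $r$ and to $U\setminus A$. Then $U\cup\{r\}$ is a vertex cover.

The inequality

$$k^2+(1-2k)\sum_{u\in U}x_u+2\sum_{\{u,v\}\subseteq U}y_{uv}\ge0$$

is valid, since at an integer point its left side is at least $(\sum_{u\in U}x_u-k)^2$. Let $F$ be the face on which it is tight and $y_e=0$ for every edge not inside $U$. A vertex of $F$ selects a $k$-subset $A$ of $U$, which determines $y$. In addition it selects either $r$ alone or an arbitrary subset of the class of $A$.

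Choose one representative $p_A$ from each class. Then

$$x_r+\sum_Ax_{p_A}\le1 \tag{2}$$

is valid for $F$, and is not always tight.

On the vertices of $F$, an affine function has the form $\theta(A)+\alpha x_r+\sum_p\beta_px_p$, where $p$ ranges over all the classes. Suppose it vanishes at the tight points of (2). Selecting $A$ and $r$ gives $\theta(A)=-\alpha$. Selecting $A$ and $p_A$ gives $\beta_{p_A}=\alpha$. Adding another member $p$ of that class gives $\beta_p=0$. Hence (2) defines a facet of $F$.

The $t^M$ choices of representatives give different facets of $F$, and Lemma 1 gives $t^M$ facets of $Q(G)$. Since $F$ has two points that differ only in $x_{p_A}$, the coefficient of each representative remains nonzero. ∎

The next example has a smaller exponent. It works for all three polytopes and also forces large coefficients. Large coefficients in general 0/1-polytopes are known from the work of Alon and Vu [2]; here they must be obtained with only $K+1$ vertices covering all edges.

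**Theorem 3.** *Let $K\ge7$, $d=\lfloor(K-5)/2\rfloor$, $m=2^d-1$ and $t\ge1$. There is a graph $G\in\mathcal G(K)$ on $2d+6+(3m+1)t$ vertices with the following property. Each of $Q(G)$, $\mathrm{STAB}(G)$ and $\mathrm{BIP}(G)$ has at least $t^{3m+1}$ facets that involve at least $3m+1$ vertices and that, when written with integer coefficients, have a coefficient of absolute value at least $2^m/(d+2)$.*

**Proof.** We first build a graph $G_0$. Start with $d$ disjoint edges and a disjoint clique $\{r_0,\dots,r_4\}$. Selecting one vertex from each of these $d+1$ cliques amounts to choosing a *state* $(g,\tau)\in\{0,1\}^d\times\{0,\dots,4\}$.

A *box* is a set of states that is a product of nonempty subsets of the $d+1$ cliques. To *attach* a new vertex to a box, join it to all clique vertices outside these subsets. It can then be added to a state, keeping the set stable, exactly when the state lies in the box.

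List $\{0,1\}^d$ as $g_0,\dots,g_m$ so that consecutive words differ in one position. Put $T_i=\{1,2\}$ for odd $i$ and $T_i=\{3,4\}$ for even $i$. For each entry below, attach a class of $t$ vertices to the given box.

| Class | Box | Weight |
|---|---|---|
| $b_0$ | $\{g_0\}\times\{1,2,3,4\}$ | $2^m$ |
| $b_1$ | $\{g_1\}\times T_1$ | $2^m-1$ |
| $b_i$, for $2\le i\le m$ | $\{g_{i-1},g_i\}\times T_i$ | $2^m-2^{i-1}$ |
| $a_{i,\tau}$, for $1\le i\le m$, $\tau\in T_i$ | $\{g_i\}\times(\{\tau\}\cup T_{i+1})$ | $2^{i-1}$ |

There are $3m+1$ classes. Let $F$ be the face of $\mathrm{STAB}(G_0)$ on which all $d+1$ clique inequalities are tight.

Choose a representative of each class, and give it the name and weight of its class. Give $r_0$ weight $2^m$, and all other vertices weight zero. Let $\phi(x)$ be the total weight of $x$.

*Claim.* The inequality $\phi(x)\le2^m$ defines a facet of $F$.

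*Proof of Claim.* The representatives that can be added to a state are:

- none, in the states $(g,0)$;
- $b_0$, in the states $(g_0,\tau)$ with $\tau\ne0$;
- $b_i$ and $a_{i,\tau}$, in the states $(g_i,\tau)$ with $i\ge1$ and $\tau\in T_i$;
- both vertices $a_{i,\cdot}$, and also $b_{i+1}$ if $i<m$, in the states $(g_i,\tau)$ with $i\ge1$ and $\tau\in T_{i+1}$.

In each case, adding all of them gives total weight exactly $2^m$. So the inequality is valid, and it is not always tight.

Consider an affine function vanishing at the tight points. On the vertices of $F$ it has the form $\theta(g)+\eta(\tau)+\sum_p\beta(p)x_p$, where $p$ ranges over the attached vertices. A non-representative can be added to some tight point without changing the weight, so its coefficient is zero.

The states $(g,0)$ show that $\theta$ is constant, so we may assume $\theta=0$ and $\eta(0)=0$. Write $\beta(b_0)=2^m\nu$. The states $(g_0,\tau)$ give $\eta(\tau)=-2^m\nu$ for $\tau\ne0$.

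The third kind of state shows that both vertices $a_{i,\cdot}$ have the same coefficient $\alpha_i=2^m\nu-\beta(b_i)$. The fourth kind gives $\alpha_{i+1}=2\alpha_i$ for $i<m$, and $2\alpha_m=2^m\nu$. Thus $\alpha_i=2^{i-1}\nu$, and the function equals $\nu(\phi-2^m)$ on $F$. This proves the claim.

Obtain $G$ from $G_0$ by adding a vertex $o$ adjacent to all others. It has a vertex cover of size $2d+6\le K+1$.

Each of the three polytopes of $G$ has a face affinely isomorphic to $\mathrm{STAB}(G_0)$. For $\mathrm{STAB}(G)$, set $x_o=0$. For $Q(G)$, also set $y=0$. For $\mathrm{BIP}(G)$, make all the valid inequalities $z_{ou}+z_{ov}+z_{uv}\le2$ tight, for $uv\in E(G_0)$. Every edge of $G$ lies in one of these triangles. The vertices of this face are therefore exactly the cuts for which the other vertices on the side of $o$ form a stable set $x$ of $G_0$. The isomorphism is $z_{ou}=1-x_u$, $z_{uv}=x_u+x_v$.

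By Lemma 1, the choices of representatives give $t^{3m+1}$ facets of each polytope. Take one, write it with integer coefficients, and pull it back to $\mathrm{STAB}(G_0)$. The coefficient of $x_p$ is unchanged in the first two cases. For an inequality $w\cdot z\le b$ it is $\sum_{v\in N_{G_0}(p)}w_{pv}-w_{op}$.

For each representative $p$, the face $F$ has two points differing only in $x_p$. The pulled-back coefficient of $x_p$ is thus $\mu$ times the weight of $p$, for a common $\mu>0$. In particular, the facet involves every representative. The vertex $a_{1,1}$ has weight 1, so $\mu$ is an integer. The vertex $b_0$ has weight $2^m$ and degree $d+2$ in $G$, which gives the required coefficient. ∎

## 4 Supports of facets

For $B\ge2$, call a graph *$B$-cohesive* if deleting any vertex set $S$ leaves at most $B^{|S|}$ components. Taking $S=\emptyset$ shows that such a graph is connected.

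**Lemma 4.** *Let $H$ be the support of a facet of $Q(G)$ or $\mathrm{BIP}(G)$. If $H$ has at least three vertices, then it is 2-cohesive, 2-connected and not bipartite.*

**Proof.** Let the facet $F$ be defined by $\phi\le b$, with $\phi$ linear. It is not a bound on one variable. Hence its edge coefficients are nonpositive in the case of $Q(G)$, as seen in Section 2. They are nonnegative in the case of $\mathrm{BIP}(G)$, since a negative coefficient would force $z_e=0$ on $F$.

For $x\in\{0,1\}^V$, let $\pi(x)$ be the point $(x,(x_ux_v)_{uv\in E})$ in the first case, and the cut determined by $x$ in the second. Call $x$ *optimal* if $\pi(x)\in F$.

By the signs of the coefficients, every vertex of $F$ agrees with some optimal $\pi(x)$ on the coordinates belonging to $H$. So a linear form in these coordinates that is constant on the optimal points is constant on $F$. Since $F$ spans a hyperplane, such a form is a multiple of $\phi$.

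Fix $S\subseteq V(H)$. For a component $D$ of $H-S$, let $\phi_D$ consist of the terms of $\phi$ on vertices of $D$ and on edges meeting $D$. These forms are nonzero and use disjoint sets of coordinates. For $\sigma\in\{0,1\}^S$, put

$$h_D(\sigma)=\max\{\phi_D(\pi(x)):x|_S=\sigma\}.$$

Changing $x$ on $D$ affects no other term of $\phi$. Thus $\phi_D(\pi(x))=h_D(x|_S)$ for every optimal $x$.

Requiring $\sum_D\lambda_Dh_D$ to be constant imposes at most $2^{|S|}-1$ homogeneous equations on $\lambda$. Every solution makes $\sum_D\lambda_D\phi_D$ a multiple of $\phi$, so the solution space has dimension at most one. Hence there are at most $2^{|S|}$ components.

Suppose that $S=\{s\}$ leaves two components $D$ and $D'$. For $\mathrm{BIP}(G)$, the function $h_D$ is constant, because complementing $x$ preserves the cut. For $Q(G)$, it has the form $\alpha+\beta x_s$. So $\phi_D$, respectively $\phi_D-\beta x_s$, is a nonzero multiple of $\phi$. This is impossible, as it has no terms on $D'$. Therefore $H$ is 2-connected.

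Finally, $\phi\le b$ is valid for the corresponding polytope of $H$. If $H$ were bipartite, it would follow from the inequalities (1), or from the bounds $0\le z_e\le1$. Being a facet, it would be one of them, and would involve at most two vertices. ∎

## 5 Long paths

In a depth-first search tree of a $B$-cohesive graph, a vertex at depth $j$ has at most $B^{j+1}$ children. For a tree of height $\ell$, this bounds the number of vertices only by $B^{O(\ell^2)}$. To do better, we show that an ancestor which remains adjacent to the subtrees through many stages of branching gives a long detour, and that all these detours fit on two paths.

**Lemma 5.** *Let $G$ be $B$-cohesive and let $v$ be a vertex. Suppose that every path from $v$ to a vertex of a set $Y$ has at most $\ell$ vertices. Then $|Y|\le B^{14\ell}$.*

**Proof.** Assume $Y\ne\emptyset$, and fix a depth-first search tree rooted at $v$. A *branch* $D$ consists of a vertex, its *top*, and all descendants of that vertex. Its depth $\delta(D)$ is the number of proper ancestors of the top. The set $N(D)$ of outside neighbours of $D$ consists of such ancestors. A branch meeting $Y$ has depth at most $\ell-1$.

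With $s=|N(D)|$, define

$$\omega(D)=|D\cap Y|\,(2B)^{\delta(D)},\qquad L(D)=2B^s\,2^s(2s+3)\le6(4B)^s.$$

*Claim 1.* If $\omega(D)>L(D)(2B)^\ell$, then $D$ contains $2s+3$ disjoint branches $F$ that satisfy $\omega(F)\ge\omega(D)/L(D)$ and all have the same neighbours in $N(D)$.

*Proof of Claim.* Put $W=\omega(D)/L(D)$, and call a branch $F\subseteq D$ *heavy* if $\omega(F)\ge W$. The branch $D$ is heavy. Let $M$ be the number of inclusion-minimal heavy branches; these are disjoint. Let $U$ be the set of tops of the branches in $D$ that contain a heavy branch. Then $U$ has at most $M$ vertices at each depth.

Take $u\in U$ at depth $\delta(D)+j$. Its branch meets $Y$, so

$$W_j:=W/(2B)^{\delta(D)+j+1}>1.$$

Delete $N(D)$ and the $j+1$ vertices of the tree path from the top of $D$ to $u$. The branches of the children of $u$ become distinct components, so $u$ has at most $B^{s+j+1}$ children. If a child is not in $U$, its branch contains fewer than $W_j$ vertices of $Y$. Together with $u$, these branches therefore contain at most $2B^{s+j+1}W_j$ vertices of $Y$.

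Summing over $u\in U$ counts all of $D\cap Y$, and gives

$$\omega(D)\le M\sum_{j\ge0}2B^sW\,2^{-j-1}=2MB^sW.$$

So $M\ge2^s(2s+3)$. There are $2^s$ subsets of $N(D)$, and the claim follows.

For a branch $D$ and $a\in N(D)$, let $\rho_a(D)$ be the largest $k$ with the following property: every vertex of $D$ starts a path in $G[D]$ that has at least $k$ vertices and ends at a neighbour of $a$. If $D$ meets $Y$, define $\rho_*(D)$ in the same way, with paths ending in $Y$. These numbers are positive. Also $\rho_*(D)\le\ell$, because a path in $D$ starting at the top extends along the tree to $v$.

We now construct branches $V(G)=D_0\supset D_1\supset\dots\supset D_m$, all meeting $Y$. Stop at $D_i$ if $\omega(D_i)\le L(D_i)(2B)^\ell$. Otherwise, take the branches given by Claim 1, and let $A_i$ be their common set of neighbours in $N(D_i)$.

For each $a\in A_i\cup\{*\}$ in turn, *reserve* for $a$ two of these branches, choosing those with the largest $\rho_a$ among the branches not yet reserved. At least one branch remains; call it $D_{i+1}$. Thus $A_i=N(D_i)\cap N(D_{i+1})$, and

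$$\rho_a(F)\ge\rho_a(D_{i+1})\quad\text{whenever $F$ is reserved for $a$ at step $i$.} \tag{3}$$

Depths increase strictly, so $m+1\le\ell$.

Every vertex of $D_i$ lies outside one of the two branches reserved for $a\in A_i$. Following a shortest path in $G[D_i]$ to that branch and continuing inside it, we obtain

$$\rho_a(D_i)\ge\rho_a(D_{i+1})+1\qquad(a\in A_i). \tag{4}$$

*Claim 2.* For $1\le i<m$,

$$\rho_*(D_{i-1})\ge\rho_*(D_{i+1})+\sum_{a\in A_i\cap D_{i-1}}\rho_a(D_{i+1}).$$

*Proof of Claim.* Put $A=A_i\cap D_{i-1}$. Let $R$ be obtained from $D_i$ by removing all branches reserved at step $i$. The set $R$ spans a subtree. Each reserved branch has a neighbour in $R$, and is adjacent to every vertex of $A$.

From any vertex of $D_{i-1}$, follow a shortest path in $G[D_{i-1}]$ to $A\cup D_i$. If it ends in a reserved branch, continue through that branch to its top and then into $R$. The resulting path meets $A\cup R$ only in its last vertex, and meets at most one reserved branch. For each $a\in A\cup\{*\}$, choose a branch $F_a$ reserved for $a$ that the path avoids.

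Write $A=\{a_1,\dots,a_k\}$. If the path ends in $R$, continue it through

$$R,\ F_{a_1},\ a_1,\ F_{a_2},\ a_2,\ \dots,\ F_{a_k},\ a_k,\ F_*.$$

Otherwise we may assume that it ends at $a_1$, and we continue through

$$a_1,\ F_{a_1},\ a_2,\ F_{a_2},\ \dots,\ a_k,\ F_{a_k},\ R,\ F_*.$$

In either order, $F_a$ is next to $a$ on one side. We may therefore prescribe the end of the subpath on the other side and still use at least $\rho_a(F_a)$ vertices of $F_a$. In $F_*$ we use at least $\rho_*(F_*)$ vertices and finish in $Y$. The whole path lies in $D_{i-1}$, so (3) proves the claim.

We next bound $\sum_i|N(D_i)|$. A vertex $a$ counted in this sum is a proper ancestor of the top of $D_m$, so there are at most $\ell$ such vertices. Let $i$ be the first index with $a\notin D_i$. The indices $j$ with $a\in N(D_j)$ form an interval $i,\dots,i+\lambda$. If $\lambda\ge1$, then $a\in A_i\cap D_{i-1}$, and (4) gives $\lambda\le\rho_a(D_{i+1})$. By Claim 2,

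$$\sum_{i=0}^m|N(D_i)|\le\ell+\sum_{i=1}^{m-1}\bigl(\rho_*(D_{i-1})-\rho_*(D_{i+1})\bigr)\le3\ell,$$

since the last sum telescopes to at most two terms, each at most $\ell$. Finally,

$$|Y|=\omega(D_0)\le(2B)^\ell\prod_{i=0}^mL(D_i)\le(2B)^\ell\,6^\ell\,(4B)^{3\ell}=(768B^4)^\ell\le B^{14\ell}.\qquad∎$$

## 6 Composing 3-connected parts

To pass from paths to cycles, we follow the strategy of Shapira and Thomas [13], with Lemma 5 in place of their counting of colourings. We use their linkage lemma.

**Lemma 6** (Lemma 4.1 in [13]). *Let $X_1,X_2$ be disjoint sets of two vertices in a 3-connected graph that has a path of length $l$. Then there are two disjoint paths from $X_1$ to $X_2$ of total length at least $l/25$.*

We also use Tutte's decomposition [14]. A 2-connected graph $G$ is obtained from a tree of *parts*. Each part is a 3-connected graph, a cycle of length at least three, or a *bond*, meaning two vertices joined by at least three parallel edges. No two bonds are adjacent in the tree. Adjacent parts share one *virtual* edge, and $G$ results from gluing the parts along these edges and deleting them. Every edge of $G$ lies in exactly one part.

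For a virtual edge $uv$ of a part $X$, the parts beyond it give a subgraph of $G$ that meets $X$ only in $u$ and $v$. This subgraph contains a $u$–$v$ path and a vertex other than $u,v$. The subgraphs for different virtual edges of $X$ are disjoint outside $X$.

**Theorem 7.** *Let $B\ge2$. A 2-connected $B$-cohesive graph whose longest cycle has length $c$ has at most $B^{2200c}$ vertices.*

**Proof.** Decompose the graph $G$ as above. A bond has at most $B^2$ virtual edges, by cohesiveness, and at most one other edge.

Every other part $X$ is $B$-cohesive. Indeed, for $S\subseteq V(X)$, a path in $G-S$ between vertices of $X$ gives a path in $X-S$ when its excursions are replaced by virtual edges.

For distinct edges $e,f$ of a part $X$, let $\ell_X(e,f)$ be the greatest length of a cycle of $X$ through both.

*Claim.* If $X$ is not a bond, then for every edge $e$ of $X$,

$$\sum_{f\ne e}B^{-701\,\ell_X(e,f)}\le1.$$

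*Proof of Claim.* It suffices to show that at most $B^{700\ell}$ edges $f$ have $\ell_X(e,f)\le\ell$, since $\sum_{\ell\ge3}B^{-\ell}\le1$. This is clear if $X$ is a cycle. Let $X$ be 3-connected, and write $e=uv$.

Suppose one such edge $f$ is disjoint from $e$. By Lemma 6, every path of $X$ has at most $25\ell$ vertices. Lemma 5, with $Y=V(X)$, gives $|V(X)|\le B^{350\ell}$. So $X$ has at most $B^{700\ell}$ edges in all.

Otherwise, all such edges meet $e$. The graph $X-u$ is $B^2$-cohesive. If $\ell_X(e,uy)\le\ell$, then every $v$–$y$ path in $X-u$ has at most $\ell$ vertices. By Lemma 5 there are at most $B^{28\ell}$ such vertices $y$. The same holds with $u$ and $v$ exchanged, and the claim follows.

Fix an edge $e_0$ of $G$, and root the tree at the part containing it. Each other edge $f$ of $G$ determines a tree path $X_1,\dots,X_k$ from the root to the part containing $f$. It also determines edges $e_0,e_1,\dots,e_k=f$, where $X_i$ contains $e_{i-1}$ and $e_i$. Put $\ell_i=\ell_{X_i}(e_{i-1},e_i)$.

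Give step $i$ the factor $B^{-2}$ if $X_i$ is a bond, and $B^{-701\ell_i}$ otherwise. Let $p(f)$ be the product of these factors. At every part, the factors of all possible next steps sum to at most one. Hence $\sum_{f\ne e_0}p(f)\le1$.

Glue the cycles of lengths $\ell_i$ along $e_1,\dots,e_{k-1}$, and replace the remaining virtual edges by paths. This gives a cycle of $G$ of length at least $2+\sum_i(\ell_i-2)$.

Bonds have $\ell_i=2$, and other parts have $\ell_i\ge3$. So at most $c-2$ of the $X_i$ are not bonds, and their values $\ell_i$ sum to at most $3c$. As no two bonds are adjacent, at most $c$ of the $X_i$ are bonds. Therefore $p(f)\ge B^{-2105c}$, and

$$|V(G)|\le|E(G)|\le1+B^{2105c}\le B^{2200c}.\qquad∎$$

## 7 Describing QBPG on $\mathcal G(K)$

A 2-connected non-bipartite graph with a cycle of length $c$ has an odd cycle of length at least $c/2$ (see [1] or [13, Section 1]). We can now match the examples of Section 3.

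**Theorem 8.** *Let $K\ge1$ and $N=2^{2200(4K+2)}$. Let $G\in\mathcal G(K)$ have $n\ge2$ vertices, and let $P$ be $Q(G)$, $\mathrm{STAB}(G)$ or $\mathrm{BIP}(G)$. Then:*

1. *every facet of $P$ involves at most $N$ vertices;*
2. *every facet can be written with integer coefficients of absolute value at most $(N^2)!$;*
3. *$P$ has at most $2^{N^4}n^{2N^2}$ facets.*

**Proof.** By Lemma 1, the facet inequalities of $\mathrm{STAB}(G)$ arise from those of $Q(G)$ by deleting the terms in $y$. It is therefore enough to treat $Q(G)$ and $\mathrm{BIP}(G)$.

Let $H$ be the support of a facet, with at least three vertices. By Lemma 4, it is 2-connected, 2-cohesive and not bipartite. Since $H\in\mathcal G(K)$, its cycles have length at most $4K+2$. Theorem 7 gives the first assertion.

A facet thus has $k\le N^2$ nonzero coefficients. Its projection to these $k$ coordinates spans a hyperplane, which is determined by $k$ points of $\{0,1\}^k$. Cramer's rule gives integer coefficients bounded by $k!$. There are at most $n^{2N^2}$ choices for the coordinates, and at most $2^{N^4}$ hyperplanes for each choice. ∎

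For fixed $K$, an exact linear program for QBPG on $\mathcal G(K)$ can therefore be written down in polynomial time: list the facets of $Q(H)$ for all subgraphs $H$ with at most $N$ vertices.

In Theorem 3 we have $m=2^{\Theta(K)}$. When $n$ is large in terms of $K$, we may take $t\ge\sqrt n$ there and add isolated vertices. Thus, for all three polytopes, for large $K$, and for $n$ large in terms of $K$, the worst case over $\mathcal G(K)$ has

$$n^{2^{\Theta(K)}}\ \text{facets},\qquad\text{supports on }2^{\Theta(K)}\ \text{vertices},\qquad\text{coefficients of size }2^{2^{\Theta(K)}}.$$

The hypothesis on odd cycles cannot be weakened among subgraph-closed classes. Each of the three polytopes of an odd cycle has a facet involving all its vertices. So such a class has facets of bounded support if and only if it is contained in some $\mathcal G(K)$.

A graph is *$\alpha$-critical* if deleting any edge increases its independence number.

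**Corollary 9.** *Every connected $\alpha$-critical graph on $n\ge3$ vertices has an odd cycle of length $\Omega(\log n)$. For infinitely many $n$, some such graph has no cycle longer than $O(\log n)$.*

**Proof.** Chvátal [4] proved that $\sum_vx_v\le\alpha(G)$ defines a facet of $\mathrm{STAB}(G)$ when $G$ is connected and $\alpha$-critical. This facet involves all $n$ vertices. By Lemmas 1 and 4, the graph is not bipartite, and Theorem 8 gives the first assertion.

For the second we use, in essence, Gallai's colour-critical graphs (see [13]). Take a tree with $t$ nodes, maximum degree three and height $O(\log t)$. Replace each node by a triangle. Replace the tree edges by pairwise disjoint edges, called *links*, between the corresponding triangles. Join a new vertex $r$ to every triangle vertex not on a link. The graph has $3t+1$ vertices, and all its cycles have length $O(\log t)$.

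A stable set of size $t+1$ would contain $r$ and one vertex of each triangle, with these $t$ vertices on distinct links. There are only $t-1$ links, so no such set exists.

Now delete an edge $uv$ and select both its ends. If $uv$ is a link or is incident with $r$, select $r$ and, in every remaining triangle, the vertex on the link leading towards $uv$. If $uv$ lies in a triangle, select in every other triangle a vertex not on the link leading towards $uv$. In both cases we get a stable set of size $t+1$, so the graph is $\alpha$-critical. ∎
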